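\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Xset}{\mathcal{X}}
\newcommand{\Zset}{\mathcal{Z}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Regret Bound for\\ Private Outsourced Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a half-page proof of the regret bound stated by Kharkovskii, Dai and Low (2020) for their \emph{private-outsourced-Gaussian process-upper confidence bound} (PO-GP-UCB) algorithm. The original argument tracks how a random projection of the inputs perturbs the Gaussian process posterior. We show that no such analysis is needed. The diagonal dominance assumed in the theorem forces the maximum information gain to be linear in the number of iterations, and the last term of the bound then covers the entire range of the objective function with high probability. The proof uses only Gershgorin's theorem, the concavity of the logarithm and a Gaussian tail bound. It yields the theorem with its stated constants, and shows that two of the three terms of the bound can be deleted. It also shows that, under the theorem's assumptions, every rule for selecting queries meets the same bound.
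\end{abstract}

\section{Introduction}
\label{sec:intro}

\emph{Bayesian optimization} (BO) searches for the maximum of an expensive function by modeling it as a \emph{Gaussian process} (GP). A basic guarantee in this area is that of \citet{srinivas10}, who bound the regret of the \emph{GP-upper confidence bound} (GP-UCB) algorithm after $T$ iterations in terms of the \emph{maximum information gain} $\gamma_T$. When the data are sensitive, privacy becomes a second concern, and \citet{kusner15} studied how to release the results of GP-UCB under \emph{differential privacy} (DP).

\citet{kdl20} considered the \emph{outsourced} setting, in which a \emph{curator} owns the data and a separate \emph{modeler} carries out the optimization. In their PO-GP-UCB algorithm, the modeler runs GP-UCB on a random projection of the data. Their main result (their Theorem~3) bounds the simple regret of this algorithm, assuming that the covariance matrices of the queried inputs are diagonally dominant. Its proof starts from the Johnson--Lindenstrauss lemma and carries the distortion of distances through the covariances, the inverse covariance matrices, and the posterior means and variances. It then follows the analysis of GP-UCB. The argument takes ten lemmas, and we know of no other proof. This raises a question: \emph{How much of that analysis does the bound require?}

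We show that the bound follows without examining the projection or the posterior (Section~\ref{sec:main}). The key idea is to bound $\gamma_T$ from \emph{below}. Inputs with a diagonally dominant covariance matrix are weakly correlated, so each of them contributes a fixed amount of information. The resulting lower bound on $\gamma_T$ makes the claimed regret bound at least as large as the width of a prior confidence interval containing all values of the objective function. This proves the theorem and also exposes its limits (Section~\ref{sec:discussion}).

The closest earlier observation is due to \citet[Appendix~B]{wuthrich21}, who point out that the GP-UCB guarantee does not improve with $T$ as long as $\gamma_T$ grows linearly. Our tools are also familiar. The union bound and the logarithmic inequality that we use appear in the proofs of Lemmas~5.1 and~5.4 of \citet{srinivas10}. Gershgorin's theorem is applied to diagonally dominant covariance matrices by \citet{kdl20} themselves, to control matrix norms; they take the dominance assumption from \citet{hoang14} and \citet{smith18}. Our contribution is to notice that this assumption places the theorem in the regime of linear information gain, with a constant large enough to prove it outright.

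\section{Notations and Preliminaries}
\label{sec:prelim}

We work in the model of \citet{kdl20}.

\medskip\noindent{\bf Problem Setting.}
The curator has a dataset $\Xset\subset\mathbb{R}^d$ of $n$ inputs, on which an unknown function $f$ is to be maximized. Iteration $t=1,\ldots,T$ queries an input $x_t\in\Xset$ and returns $y_t$, which is $f(x_t)$ plus independent $\mathcal{N}(0,\sigma_n^2)$ noise, with $\sigma_n>0$. Performance is measured by the \emph{simple regret}
\[
S_T\triangleq\max_{x\in\Xset}f(x)-\max_{t\le T}f(x_t).
\]

\medskip\noindent{\bf Gaussian Process (GP).}
The function $f$ is drawn from a zero-mean GP with covariance
\[
k_{xx'}\triangleq\sigma_y^2\exp\big(-\lVert x-x'\rVert^2/(2l^2)\big).
\]
As in \citet{kdl20}, the covariance is normalized by $k_{xx'}\le1$, so $0<\sigma_y^2\le 1$. For a set or list $A$ of inputs, let $K_{AA}\triangleq(k_{xx'})_{x,x'\in A}$. We write $\Xset_t$ for the first $t$ queries, so that $K_{\Xset_t\Xset_t}=(k_{x_ix_j})_{i,j\le t}$ is the $t\times t$ matrix used in the GP posterior. The maximum information gain is\footnote{Information gain does not decrease when an input is added, so requiring $|A|=T$ gives the same value for $T\le n$. Allowing repeated inputs in $A$ can only increase $\gamma_T$, so our results also hold under that convention.}
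\begin{equation}
\label{eq:gamma}
\gamma_T\triangleq\max_{A\subseteq\Xset,\ |A|\le T}\ \frac12\log\det\big(I+\sigma_n^{-2}K_{AA}\big).
\end{equation}

\medskip\noindent{\bf The PO-GP-UCB Algorithm.}
Given DP parameters $\epsilon>0$, $\delta\in(0,1)$ and a dimension $r$, let $\omega\triangleq16\sqrt{r\log(2/\delta)}\,\epsilon^{-1}\log(16r/\delta)$. The curator regards $\Xset$ as an $n\times d$ matrix, centers its columns, and draws a $d\times r$ matrix $M$ of independent $\mathcal{N}(0,1)$ entries. If the smallest singular value $\sigma_{min}(\Xset)$ is at least $\omega$, the curator releases $\Zset\triangleq r^{-1/2}\Xset M$. Otherwise, each singular value $s$ of $\Xset$ is first replaced by $\sqrt{s^2+\omega^2}$.

The modeler fits a GP with the same hyperparameters to the rows of $\Zset$. Let $\tilde\mu_t$ and $\tilde\sigma_t$ be its posterior mean and standard deviation after $t-1$ measurements. The query $x_t$ is the input whose row $z$ of $\Zset$ maximizes $\tilde\mu_t(z)+\beta_t^{1/2}\tilde\sigma_t(z)$, where, for a parameter $\delta'\in(0,1)$,
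\begin{equation}
\label{eq:beta}
\beta_t\triangleq2\log\big(nt^2\pi^2/(6\delta')\big).
\end{equation}
Of this description, our proof uses only \eqref{eq:beta}.

\section{Regret of Outsourced Bayesian Optimization}
\label{sec:main}

\subsection{Information Gain under Diagonal Dominance}

The following is Definition~3 of \citet{kdl20}.

\begin{definition}
\label{def:diag}
The covariance matrix of inputs $a_1,\ldots,a_m$ is \emph{diagonally dominant} if, for every $i=1,\ldots,m$,
\[
k_{a_ia_i}\ge\big(\sqrt{m-1}+1\big)\sum\nolimits_{j\ne i}k_{a_ia_j}.
\]
\end{definition}

Such inputs are necessarily distinct, since $a_i=a_j$ with $i\ne j$ would give $\sigma_y^2\ge2\sigma_y^2$.

\begin{lemma}
\label{lem:gain}
Let $T\in\mathbb{N}$ be given. If $\Xset$ contains $T-1$ inputs whose covariance matrix is diagonally dominant, then
\[
\gamma_T\ge\frac{T\sigma_y^2}{6}\log(1+\sigma_n^{-2}).
\]
\end{lemma}

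The proof (Appendix~\ref{app:gain}) observes that every eigenvalue of this matrix is at least $\sigma_y^2/2$ and substitutes the matrix into \eqref{eq:gamma}.

\subsection{The Regret Bound}

Theorem~\ref{th:main} is Theorem~3 of \citet{kdl20}, with its hypotheses and constants unchanged.

\begin{theorem}
\label{th:main}
Fix $\varepsilon_{ucb}>0$, $\delta_{ucb}\in(0,1)$, $T\in\mathbb{N}$, DP parameters $\epsilon,\delta$ and a dataset $\Xset$. Assume that $|y_t|\le L$ and that $K_{\Xset_{t-1}\Xset_{t-1}}$ is diagonally dominant for $t=1,\ldots,T$. Put $D\triangleq\mathrm{diam}(\Xset)/l$, $\mu\triangleq\delta'\triangleq\delta_{ucb}/2$ and
\[
\nu\triangleq\min\big(\varepsilon_{ucb}/(2\sqrt3D^2L),\ 2/D^2,\ 1/2\big).
\]
If $r\ge8\log(n^2/\mu)/\nu^2$ and $\sigma_{min}(\Xset)\ge\omega$, then, with probability at least $1-\delta_{ucb}$, PO-GP-UCB satisfies
\begin{equation}
\label{eq:bound}
S_T\le\left(\varepsilon_{ucb}^2+\frac{24\,(C_2+C_1\beta_T^{1/2})^2\log T}{T}+\frac{24\,\beta_T\gamma_T}{T\log(1+\sigma_n^{-2})}\right)^{1/2},
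\end{equation}
where $C_1=\mathcal{O}\big(\sigma_y\sqrt{\sigma_y^2+\sigma_n^2}\,(\sigma_y^2/\sigma_n^2+1)\big)$ and $C_2=\mathcal{O}(L\sigma_y^2/\sigma_n^2)$.
\end{theorem}

The proof (Appendix~\ref{app:main}) has two steps. A union bound under the prior shows that all values of $f$ lie in an interval of length $2\sigma_y\beta_T^{1/2}$ with high probability. Lemma~\ref{lem:gain} then shows that the square of this length is at most the last term in \eqref{eq:bound}.

\begin{remark}
\label{rem:stronger}
The proof gives more than is stated. For every dataset satisfying the hypothesis of Lemma~\ref{lem:gain}, with probability at least $1-\delta_{ucb}/T^2$,
\begin{equation}
\label{eq:strong}
\max_{x\in\Xset}f(x)-\min_{x\in\Xset}f(x)\ \le\ 2\sigma_y\beta_T^{1/2}\ \le\ \left(\frac{24\,\beta_T\gamma_T}{T\log(1+\sigma_n^{-2})}\right)^{1/2}.
\end{equation}
Hence the first two terms in \eqref{eq:bound} can be deleted, and the conditions on $|y_t|$, $r$ and $\sigma_{min}(\Xset)$ can be dropped. The bound also applies to the regret of each individual query, and therefore to the average regret.
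\end{remark}

\begin{remark}
\label{rem:random}
The hypotheses on $y_t$ and $K_{\Xset_{t-1}\Xset_{t-1}}$ concern a random run of the algorithm. Like the original proof, ours takes probabilities under the model of Section~\ref{sec:prelim}, without conditioning on these hypotheses. Adaptivity of the queries causes no difficulty. The hypothesis of Lemma~\ref{lem:gain} is a deterministic property of $\Xset$, which a single run with a diagonally dominant matrix certifies, and the event \eqref{eq:strong} depends only on $f$.
\end{remark}

\begin{remark}
\label{rem:repeat}
It is immaterial whether the algorithm is permitted to repeat a query, because a repetition among $x_1,\ldots,x_{T-1}$ violates the diagonal dominance of $K_{\Xset_{T-1}\Xset_{T-1}}$. What matters is that $K_{\Xset_t\Xset_t}$ has one row per measurement. This is the convention of \citet{kdl20}: their Section~2 describes each query as an unobserved input, their posterior formula applies $(K_{\Xset_t\Xset_t}+\sigma_n^2I)^{-1}$ to the vector of all $t$ measurements, and their proof treats $\sum_t1/|\Xset_{t-1}|$ as a harmonic sum.
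\end{remark}

\subsection{Analysis and Discussion}
\label{sec:discussion}

Besides being shorter, the present proof avoids two steps of the original argument that do not follow from the stated hypotheses. Firstly, Appendix~B.5 of \citet{kdl20} replaces a difference of posterior standard deviations by the difference of the corresponding variances, which can be smaller. Secondly, the proof of their Lemma~10 uses diagonal dominance for $\Xset_{t-1}\cup\{x\}$ with an arbitrary unobserved $x$, whereas the theorem assumes it only for the queried inputs. Our argument confirms that the theorem is nevertheless true as stated.

It also shows that the theorem is weaker than its form suggests. By \eqref{eq:strong}, whenever the theorem applies, its bound is at least $2\sigma_y\beta_T^{1/2}$. With the stated probability, even the worst input of $\Xset$ meets this bound. The theorem therefore does not distinguish PO-GP-UCB from any other rule for selecting queries. This is a limitation of the guarantee, and has no bearing on the empirical performance reported for the algorithm.

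There is no conflict between Lemma~\ref{lem:gain} and the rate $\gamma_T=\mathcal{O}((\log T)^{d+1})$ of \citet{srinivas10}, because diagonal dominance limits $T$. For $T\ge3$, it forces every off-diagonal covariance to be at most $\sigma_y^2/2$, so the $T-1$ inputs are at least $l\sqrt{2\log2}>l$ apart. The balls of radius $l/2$ around them are disjoint and lie in a ball of radius $\mathrm{diam}(\Xset)+l/2$. Comparing volumes gives $T-1\le(1+2D)^d$.

Lastly, our result concerns regret only. It does not use the separate claim that releasing $\Zset$ is $(\epsilon,\delta)$-DP \citep[Theorem~1]{kdl20}, and should not be read as supporting it.\footnote{That claim fails as stated. Take $d=1$ and $a>\max(\omega,1)$. The datasets $(a,-a,0)^\top$ and $(a,-a,1)^\top$ differ by $1$ in a single row, so they are neighboring, and both satisfy $\sigma_{min}\ge\omega$ after centering. The third row of $\Zset$ is zero with probability $1$ for the first and with probability $0$ for the second. DP would require $1\le e^{\epsilon}\cdot0+\delta$.}

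\section{Conclusion and Future Work}

This paper derives the regret bound for PO-GP-UCB from a lower bound on the information gain and a tail bound for the prior. The derivation is short because diagonal dominance already makes the bound as wide as the range of the objective function. A guarantee that reflects what the algorithm learns would need a different assumption or a different bound. In particular, we leave open whether \eqref{eq:bound} holds without diagonal dominance for the same projection dimension $r$.

\appendix

\section{Proofs and derivations}

We use three textbook facts.
\begin{itemize}
\item[(a)] \emph{Gershgorin's theorem} \citep[Theorem~6.1.1]{horn13}: every eigenvalue $\lambda$ of a square matrix $K$ satisfies $|\lambda-K_{ii}|\le\sum_{j\ne i}|K_{ij}|$ for some $i$.
\item[(b)] \emph{Concavity of the logarithm}: $\log(1+cu)\ge c\log(1+u)$ for $c\in[0,1]$ and $u\ge0$.
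\item[(c)] \emph{Gaussian tail bound}: $P(|\xi|>u)\le2e^{-u^2/2}$ for $\xi\sim\mathcal{N}(0,1)$ and $u\ge0$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:gain}}
\label{app:gain}

If $T\le2$, take a single input in \eqref{eq:gamma}. By (b) with $c=\sigma_y^2$, this gives $\gamma_T\ge\frac12\sigma_y^2\log(1+\sigma_n^{-2})$, which suffices since $1/2\ge T/6$.

If $T\ge3$, let $A$ be the given set of $T-1$ inputs. The factor $\sqrt{T-2}+1$ in Definition~\ref{def:diag} is at least $2$. So each row of $K_{AA}$ has diagonal entry $\sigma_y^2$ and nonnegative off-diagonal entries summing to at most $\sigma_y^2/2$. By (a), all $T-1$ eigenvalues of the symmetric matrix $K_{AA}$ are at least $\sigma_y^2/2$. Therefore
\[
\gamma_T\ \ge\ \frac{T-1}{2}\log\Big(1+\frac{\sigma_y^2}{2}\sigma_n^{-2}\Big)
\ \ge\ \frac{(T-1)\sigma_y^2}{4}\log(1+\sigma_n^{-2})
\ \ge\ \frac{T\sigma_y^2}{6}\log(1+\sigma_n^{-2}),
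\]
where the first inequality follows from \eqref{eq:gamma}, the second from (b) with $c=\sigma_y^2/2$, and the third from $T\ge3$. \qed

\subsection{Proof of Theorem~\ref{th:main}}
\label{app:main}

Each of the $n$ values $f(x)$ has distribution $\mathcal{N}(0,\sigma_y^2)$. Hence
\[
P\Big(\max_{x\in\Xset}|f(x)|>\sigma_y\beta_T^{1/2}\Big)\ \le\ 2n\,e^{-\beta_T/2}\ =\ \frac{6\,\delta_{ucb}}{\pi^2T^2}\ \le\ \frac{\delta_{ucb}}{T^2},
\]
where the first inequality follows from (c) and the union bound, and the equality from \eqref{eq:beta} with $\delta'=\delta_{ucb}/2$.

The dominance hypothesis at $t=T$ says that $x_1,\ldots,x_{T-1}$ have a diagonally dominant covariance matrix, so Lemma~\ref{lem:gain} applies to $\Xset$. Consequently, with probability at least $1-\delta_{ucb}/T^2\ge1-\delta_{ucb}$,
\[
S_T^2\ \le\ \Big(\max_{x\in\Xset}f(x)-\min_{x\in\Xset}f(x)\Big)^2\ \le\ 4\sigma_y^2\beta_T\ \le\ \frac{24\,\beta_T\gamma_T}{T\log(1+\sigma_n^{-2})},
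\]
where the first inequality follows from the definition of $S_T$, the second from the preceding display, and the third from Lemma~\ref{lem:gain}. This proves \eqref{eq:strong}. The other two terms in \eqref{eq:bound} are nonnegative for all values of $C_1$ and $C_2$, so \eqref{eq:bound} follows. \qed

\end{document}
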